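# Quasi-polynomial solution paths for the 1D generalized total variation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Hochbaum gave a unified method for denoising a 1-dimensional signal with arbitrary convex fidelity and regularization terms. We determine how far their result extends to the parametric problem, which asks for the solution at every value of the regularization parameter. We consider convex piecewise quadratic terms with a bounded number of pieces each, with coercive fidelity terms and regularization terms bounded below. The solution path of a signal of length $n$ then has $n^{\Theta(\log n)}$ pieces in the worst case. The lower bound holds already for unweighted Huber fidelity with quadratic regularization, and for weighted $\ell_1$ fidelity with quadratic regularization. The largest earlier lower bound known to us is quadratic. Assuming the Exponential Time Hypothesis, the same two models require quasi-polynomial time even to decide whether one coordinate reaches a given level within a given parameter range.

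**Mathematics Subject Classification** 90C25 · 90C31 · 90C46 · 90C60

## 1 Introduction

This paper concerns the following family of denoising problems, indexed by $\lambda>0$:

$$
(\text{Parametric-1D-Denoise})\qquad \min_{x\in\mathbb R^n}\ \sum_{i=1}^n f_i(x_i)+\lambda\sum_{i=1}^{n-1}h_i(x_{i+1}-x_i). \tag{1}
$$

The fidelity functions $f_i$ and the regularization functions $h_i$ are convex. For one fixed $\lambda$, Lu and Hochbaum [13] treat all such problems by a single method. They propagate a trial value of $x_1$ through the Karush–Kuhn–Tucker (KKT) conditions and correct it by binary search, using the fact that the propagation is monotone.

The right value of $\lambda$ is seldom known in advance. For classical total variation denoising this causes little difficulty, because the whole *solution path* has at most $n$ pieces and can be computed quickly [5, 9]. It is natural to ask whether the unified method can be strengthened in the same way.

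We answer this question for piecewise quadratic functions, with $f_i$ coercive and $h_i$ bounded below. The number of pieces of the solution path is called the *path complexity*, and is defined in Sect. 3. Let $N$ be the total number of straight pieces in the graphs of the subdifferentials. We prove three results.

* The path complexity can be $n^{\Omega(\log n)}$ with $N=O(n)$. Hence no algorithm lists the path in polynomial time (Theorems 4 and 6).
* Under the Exponential Time Hypothesis (ETH), the same obstacle applies to a simple yes/no question about the path (Theorem 8).
* The path complexity is always $N^{O(\log n)}$. If the $f_i$ are differentiable and the $h_i$ are strictly convex, KKT propagation computes the path in quasi-polynomial time (Theorems 11 and 13).

Consider the nine weighted models built from absolute values, squares and Huber functions. For these, Proposition 14 completes the following classification of worst-case path complexity.

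| Fidelity | TV regularization | Tikhonov regularization | Huber regularization |
|---|---|---|---|
| $\ell_2$ | polynomial | 1 | polynomial |
| $\ell_1$ | polynomial | $n^{\Theta(\log n)}$ | $n^{\Theta(\log n)}$ |
| Huber | polynomial | $n^{\Theta(\log n)}$, even unweighted | $n^{\Theta(\log n)}$, even unweighted |

The five polynomial entries are exactly the models in this table that [13] writes out individually. They therefore give no indication of the general behavior.

Section 1.1 discusses earlier work, Sect. 2 fixes notation, and Sect. 3 outlines the argument. Section 4 develops programs with one register, which Sects. 5 and 6 embed in denoising problems. Section 7 treats the decision problem, Sect. 8 proves the upper bounds, and Sect. 9 concludes.

### 1.1 Literature review

Solution paths are best understood for

$$
(\ell_2\text{-TV})\qquad \min_x\ \frac12\sum_i(x_i-a_i)^2+\lambda\sum_i c_{i,i+1}|x_{i+1}-x_i|.
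$$

With equal weights, Friedman et al. [5] showed that neighbors never separate once they have fused, and Hoefling [9] used this in a fast path algorithm. With arbitrary weights, Bento et al. [3] proved that the worst-case number of pieces is $\Theta(n^2)$. We know of no larger lower bound for (1). Fast algorithms for a fixed $\lambda$ are given in [12] and surveyed in [13].

Our first hard model is the case $p=1$, $q=2$ of the $\ell_p$-$\ell_q$ problem in [13]:

$$
(\ell_1\text{-Tikhonov})\qquad \min_x\ \sum_i c_i|x_i-a_i|+\frac\lambda2\sum_i c_{i,i+1}(x_{i+1}-x_i)^2. \tag{2}
$$

The second has no weights:

$$
(\text{Huber-Tikhonov})\qquad \min_x\ \sum_i\rho_1(x_i-a_i)+\frac\lambda2\sum_i(x_{i+1}-x_i)^2. \tag{3}
$$

Here $\rho_k$ is Huber's function [10], equal to $z^2/2$ for $|z|\le k$ and to $k|z|-k^2/2$ otherwise. Denoising with Huber terms is studied by Weinmann et al. [16].

Exponentially long paths are known for the lasso [14] and for support vector machines [7]. Those constructions choose a design matrix, whereas the matrix in (1) is fixed.

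The closest precedent for our growth rate is the parametric shortest path problem. Gusfield [8] proved an $n^{O(\log n)}$ bound for it, Carstensen [4] proved a matching lower bound, and Gajjar and Radhakrishnan [6] extended the lower bound to planar graphs. Those lower bounds are free to choose a graph and its edge costs, with no convexity requirement. Our upper bound adapts Gusfield's halving argument. Our lower bound uses the idea of computing a value, using it and then erasing it, which comes from Bennett [1] and from the register programs of Ben-Or and Cleve [2].

## 2 Notation and preliminaries

Throughout, $n\ge2$, and all $f_i,h_i:\mathbb R\to\mathbb R$ are convex and piecewise quadratic. Linear pieces are allowed. Each $f_i$ is coercive and each $h_i$ is bounded below, so (1) has a minimizer for every $\lambda>0$. All weights are positive. Algorithms receive rational data in binary.

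The graph of the subdifferential of such a function is a polygonal line. We call its maximal closed straight pieces *segments*, including the vertical and the unbounded ones. The abscissa of a corner is a *breakpoint*. Thus $N\ge 2n-1$ is the total number of segments. Each function in the table has at most three.

We write $[E]$ for the indicator of a statement $E$, and $\operatorname{clip}(z,l,u)=\min\{u,\max\{l,z\}\}$.

We use Sauer's lemma [15] in the following form. If a subset of $\{0,1\}^k$ does not realize all eight possibilities on any three coordinates, then it has at most $1+k+\binom k2$ elements.

The only consequence of ETH [11] that we use is that no deterministic algorithm decides 3-SAT with $v$ variables in time $2^{o(v)}$.

## 3 The KKT conditions and an outline of the argument

A vector $x$ minimizes (1) if and only if there are $y_0,\dots,y_n$ such that

$$
y_0=y_n=0,\qquad \lambda(y_i-y_{i-1})\in\partial f_i(x_i)\ \ (i\le n),\qquad y_i\in\partial h_i(x_{i+1}-x_i)\ \ (i<n). \tag{4}
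$$

A *pattern* selects one segment for each function. It is *valid* at $\lambda$ if some solution of (4) satisfies every inclusion on the selected segment. While a pattern remains valid, one linear system with coefficients affine in $\lambda$ describes a solution.

The *path complexity* is the least number of intervals in a partition of $(0,\infty)$ such that each interval has a pattern valid throughout it. Single points count as intervals. This definition does not require the minimizer to be unique.

For the lower bound, we make each part of the signal influence the next part with negligible feedback. The signal then acts as one real register that is updated from left to right, with $\lambda$ as input. Every update is monotone in the register, so we cannot double the number of oscillations by folding its value. Instead we add a large multiple of a known function of the input, test the sum against $W$ thresholds, and subtract the multiple again. This multiplies the number of oscillations by $W$. It multiplies the length only by a constant and adds $O(W)$. After $m$ rounds with $W=2^m$, we have $2^{m^2}$ oscillations and length $2^{O(m)}$.

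For the upper bound, monotonicity shows that a part of the signal has only polynomially many combinatorial states at any one $\lambda$, whatever its boundary values. Joining two halves therefore costs only a polynomial factor.

## 4 Programs with one register

A *program* has an input $t\in[0,1]$ and a real register $z$. It is a list of instructions of two kinds, with rational coefficients.

* **Shift$(\alpha,\beta)$** replaces $z$ by $z+\alpha t+\beta$.
* **Drop$(c)$**, where $c>0$, replaces $z$ by $z-ce$ for some $e\in[0,1]$. We require $e=0$ if $z\le0$, and $e=1$ if $z\ge5c$.

A *run* is any execution that obeys these rules. An *output* is the final value of a run started at $z=0$. A drop *at threshold* $\theta$ consists of a shift by $-\theta$, a drop, and a shift by $\theta$.

The *length* of a program $P$ is its number of instructions, and its *size* is its encoding length. Let $\|P\|$ be the sum of the absolute values of its coefficients. No run changes the register by more than $\|P\|$.

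We say that $P$ *adds $F$ on $D$ with range $R$* if every run with $t\in D$ and initial value $|z|\le R$ ends at $z+F(t)$. For $K>0$, the program $KP$ is obtained by multiplying all coefficients by $K$. It adds $KF$ on $D$ with range $KR$.

**Lemma 1 (Lookup Lemma)** *Let $F:D\to[-1,1]$, and let $P^+,P^-$ be programs of length at most $\ell$ that add $F,-F$ on $D$ with range 2. Let $\theta_1,\dots,\theta_W$, $c_1,\dots,c_W$, $R>0$ and $0<\epsilon\le1$ be rational. There is a program of length at most $4\ell+O(W)$ for which every run with $t\in D$ and $|z|\le R$ ends at*

$$
z+\sum_d c_de_d ,
$$

*where $e_d\in[0,1]$, and $e_d=[F(t)>\theta_d]$ whenever $|F(t)-\theta_d|\ge\epsilon$.*

*Proof* Put $C=\sum_d|c_d|$ and $K=(R+6C)/\epsilon$. The program has two phases.

1. Run $KP^+$. For each $c_d<0$, apply Drop$(|c_d|)$ at threshold $K\theta_d$. Run $KP^-$.
2. Run $KP^-$. For each $c_d>0$, apply Drop$(c_d)$ at threshold $-K\theta_d$ and then add $c_d$. Run $KP^+$.

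Processing index $d$ adds $c_de_d$ for some $e_d\in[0,1]$. Let $p$ be the initial value plus the amounts added in this way so far. Then

$$
|p|\le R+C=K\epsilon-5C\le K .
$$

By induction, each call of $KP^\pm$ starts from $p$ or from $p\pm KF(t)$. These values lie within its range $2K$.

In the first phase, index $d$ is processed with the register at $KF(t)+p$. If $F(t)\le\theta_d-\epsilon$, this is at most $K\theta_d$, so $e_d=0$. If $F(t)\ge\theta_d+\epsilon$, it is at least $K\theta_d+5|c_d|$, so $e_d=1$.

In the second phase the register is $-KF(t)+p$. The drop is complete if $F(t)\le\theta_d-\epsilon$, and is zero if $F(t)\ge\theta_d+\epsilon$. The net additions are then $0$ and $c_d$, respectively. The last call leaves $p$ in the register. □

We now extract digits of the input. Fix $m\ge1$ and put

$$
W=2^m,\qquad \epsilon=\frac1{12W^m}.
$$

Let $t_0=t$, and for $k\ge1$ let $t_k$ be the fractional part of $W^kt$. Let $D_k$ be the set of $t\in[0,1]$ for which each of $t_0,\dots,t_{k-1}$ is at distance at least $\epsilon$ from $\frac1W\mathbb Z$. In particular $D_0=[0,1]$.

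**Lemma 2 (Digit Lemma)** *For $0\le k\le m$, there are programs $P_k^\pm$ that add $\pm t_k$ on $D_k$ with range 2. They have size $2^{O(m)}$ and can be constructed in time $2^{O(m)}$.*

*Proof* For $k=0$, use Shift$(\pm1,0)$. For $k\ge1$ and $t\in D_k$,

$$
t_k=Wt_{k-1}-\sum_{d=1}^{W-1}[t_{k-1}>d/W].
$$

The program $P_k^\pm$ first runs $WP_{k-1}^\pm$. It then runs the program of Lemma 1 with $F=t_{k-1}$, $\theta_d=d/W$, $c_d=\mp1$ and $R=W+2$.

The lengths satisfy $\ell_k\le5\ell_{k-1}+O(W)$, so $\ell_k=O(5^mW)$. All coefficients are integers, and each level increases the largest by a factor $2^{O(m^2)}$. Hence they have $O(m^3)$ bits. □

We call the inputs

$$
t=\frac{2i+1}{4W^m},\qquad 0\le i<2W^m,
$$

*grid points*. At a grid point, $t_k$ is an odd multiple of $1/(4W^{m-k})$. For $k<m$ it is therefore at distance at least $3\epsilon$ from $\frac1W\mathbb Z$. So every grid point lies in $D_m$, and $t_m$ alternates between $1/4$ and $3/4$ along the grid.

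Let $Q_m$ be $P_m^+$ followed by a shift by $-1/2$. Its output alternates between $-1/4$ and $1/4$ on the $2^{m^2+1}$ grid points.

An instance of (1) *simulates* a program $P$ if it comes with rational numbers $\lambda_0>0$ and $0<\delta\le1/2$, an index $j$, and a breakpoint $b$ of $f_j$, with the following property. For every $t\in[0,1]$, every minimizer at $\lambda=\lambda_0/(1-\delta t)$ satisfies

$$
\begin{aligned}
x_j&>b&&\text{if all outputs of $P$ on $t$ are at least }1/4,\\
x_j&<b&&\text{if all outputs of $P$ on $t$ are at most }-1/4.
\end{aligned} \tag{5}
$$

No segment of $f_j$ has points strictly on both sides of $b$. In an instance that simulates $Q_m$, no pattern can therefore be valid at two consecutive grid points. Consequently,

$$
\text{an instance that simulates $Q_m$ has path complexity at least }2^{m^2+1}. \tag{6}
$$

## 5 Lower bound for a weighted problem: $\ell_1$-Tikhonov

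With weights available, feedback can be suppressed by letting the weights decay geometrically.

**Lemma 3 (Weighted Simulation Lemma)** *Given a program, one can construct in polynomial time an instance of (2) that simulates it. The simulation persists if $z^2/2$ in the regularization terms is replaced by $\rho_k(z)$ for a suitable $k$.*

*Proof* By splitting shifts, we may assume that every shift has $\alpha\ne0$. Append Drop$(1/16)$, which changes each output by at most $1/16$. Call the resulting program $P$, and let $M$ be its length.

Put $\lambda_0=1$ and $\delta=1/(32\|P\|)$. Starting from $o_0=0$, define weights $p_j$ and offsets $o_j$ according to instruction $j$:

$$
\begin{aligned}
&\text{Shift}(\alpha,\beta):&p_j&=|\alpha|/\delta,&o_j&=o_{j-1}-\alpha/\delta-\beta,\\
&\text{Drop}(c):&p_j&=c/2,&o_j&=o_{j-1}+c/2.
\end{aligned}
$$

Let $S=\sum_{j=1}^Mp_j$, $p_0=2S$ and $\omega=1/(32MS)\le1$. Set $a_0=0$. For a drop set $a_j=o_j$, and for a shift set $a_j=-\operatorname{sgn}(\alpha)(MS+1)$. The instance is

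$$
\min_x\ \sum_{j=0}^M\omega^jp_j|x_j-a_j|+\frac\lambda2\sum_{j=1}^M\omega^j(x_j-x_{j-1})^2 .
$$

Let $x$ be a minimizer at $\lambda=1/(1-\delta t)$. Let $\nu_j\in[-1,1]$ be the subgradient of $|\cdot|$ at $x_j-a_j$ that appears in its stationarity conditions.

Summing all these conditions gives $\sum_j\omega^jp_j\nu_j=0$. Hence $|\nu_0|<1$, and so $x_0=0$. Summing the conditions with index at least $j\ge1$ gives

$$
x_j-x_{j-1}=-(1-\delta t)\sum_{i\ge j}\omega^{i-j}p_i\nu_i . \tag{7}
$$

In particular $|x_j-x_{j-1}|\le S$ and $|x_j|\le MS$. The terms with $i>j$ contribute at most $\omega S$ to (7). Put $z_j=x_j-o_j$. There are two cases.

1. *Instruction $j$ is a shift.* The choice of $a_j$ forces $\nu_j=\operatorname{sgn}\alpha$. Thus $z_j$ is within $\omega S$ of $z_{j-1}+\alpha t+\beta$.
2. *Instruction $j$ is a drop.* Then $z_j=v-\frac c2(1+\nu_j)$, where $|v-z_{j-1}|\le\omega S+\delta c/2$. Since $\nu_j$ is a subgradient of $|\cdot|$ at $z_j$, this means $z_j=v-\operatorname{clip}(v,0,c)$.

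The map $v\mapsto v-\operatorname{clip}(v,0,c)$ is a legal drop and is 1-Lipschitz. So $z_M=x_M-a_M$ is within $M\omega S+\delta\|P\|/2<1/16$ of an output of $P$. This proves (5) with $j=M$ and $b=a_M$.

With Huber regularization, the left side of (7) is clipped to $[-k,k]$. The right side is at most $S$ in absolute value, so for $k>S$ the equations are unchanged. □

For $Q_m$, the number of variables is $2^{O(m)}$. It can be raised to any larger number by splitting a shift into equal parts. We take $m$ to be a sufficiently small constant multiple of $\log n$ and apply (6).

**Theorem 4** *For all sufficiently large $n$, the weighted $\ell_1$-Tikhonov and $\ell_1$-Huber problems have instances with $n$ variables and path complexity $n^{\Omega(\log n)}$.*

## 6 Lower bound for an unweighted problem: Huber-Tikhonov

In (3), only the observations $a_i$ can be chosen. We place a few residuals at the breakpoints $\pm1$ of $\rho_1$. Long stretches of residuals in the quadratic region separate them and suppress feedback.

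**Lemma 5 (Unweighted Simulation Lemma)** *Given a program, one can construct in polynomial time an instance of (3) that simulates it. The simulation persists if $z^2/2$ in the regularization terms is replaced by $\rho_1(z)$.*

*Proof* **Step 1: a triangular system.** Let $\chi_+(z)=\max\{z,0\}$ and $\chi_-(z)=\min\{z,0\}$. Put $\kappa_\pm(z)=z+\frac14\chi_\pm(z)$. The inverse of $\kappa_\pm$ is $z\mapsto z-\frac15\chi_\pm(z)$. Moreover,

$$
4c+\kappa_+\!\left(\tfrac45\kappa_-(z)-4c\right)=z-\tfrac15\operatorname{clip}(z,0,5c),
$$

and the right side is a legal Drop$(c)$.

Implement every drop by this formula. The maps $\kappa_\pm$ are positively homogeneous, so the factors $4/5$ can be moved to the end and discarded. Merge consecutive shifts and apply one final $\kappa_+$. We obtain signs $\sigma_1,\dots,\sigma_M\in\{\pm1\}$ with $\sigma_M=1$, and affine functions $\varphi_j(t)=\alpha_jt+\beta_j$ with $\varphi_0=0$, which define the recursion

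$$
z_0=0,\qquad z_j=\kappa_{\sigma_j}\big(z_{j-1}+\varphi_j(t)-\varphi_{j-1}(t)\big).
$$

Its last value $z_M$ is an output of the program multiplied by a factor of at least 1. The recursion is equivalent to

$$
z_j=\varphi_j(t)+\frac15\sum_{k\le j}\chi_{\sigma_k}(z_k),\qquad 1\le j\le M. \tag{8}
$$

Each $\kappa_\pm$ is $\frac54$-Lipschitz. Hence changing every $\varphi_j(t)$ by at most $e$ changes the solution of (8) by at most $Ge$ in maximum norm, where $G=10(5/4)^M$. With $H=\max_j\max\{1,|\alpha_j|+|\beta_j|\}$, it follows that $\|z\|_\infty\le GH$.

**Step 2: weak feedback.** Let $L$ be the least integer for which

$$
\gamma:=(2/3)^L\le\frac1{400GH}.
$$

Then $L>10$. Consider the system

$$
\zeta_j=\gamma^j\varphi_j(t)+\frac15\sum_{k=1}^M\gamma^{|j-k|}\chi_{\sigma_k}(\zeta_k). \tag{9}
$$

Its right side is a contraction in maximum norm, so it has a solution.

The numbers $\hat z_j=\zeta_j/\gamma^j$ satisfy (8) with the additional term $\frac15\sum_{k>j}\gamma^{2(k-j)}\chi_{\sigma_k}(\hat z_k)$. This term is at most $\gamma^2\|\hat z\|_\infty$ in absolute value. Thus $\|\hat z-z\|_\infty\le G\gamma^2\|\hat z\|_\infty$. It follows that $\|\hat z\|_\infty\le2GH$, and then that

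$$
|\zeta_M/\gamma^M-z_M|\le\frac1{16},\qquad \sum_k|\zeta_k|\le\frac1{100}. \tag{10}
$$

**Step 3: the observations.** On sequences indexed by $\mathbb Z$, define

$$
(B\xi)_i=13\xi_i-6\xi_{i-1}-6\xi_{i+1}.
$$

This operator preserves the sum of a finitely supported sequence. It maps $\Gamma_i=\frac15(2/3)^{|i|}$ to the unit vector at 0.

We use two sequences $u$ and $v$, each with sum zero. The first has $u_0=1$, $u_2=-1$ and no other nonzero entries. Thus $(Bu)_0=\|Bu\|_\infty=13$. The second is even, and $v$ and $Bv$ vanish outside the following table.

| $\lvert i\rvert$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $24v_i$ | 0 | −2 | −1 | 1 | 2 | 0 |
| $24(Bv)_i$ | 24 | −20 | −7 | 7 | 20 | −12 |

Take $n=(3M+3)L$; any larger $n$ also works. Call the sites $i_j=(M+1+j)L$, for $1\le j\le M$, *special*. Define

$$
w_i=\sum_j\Big(\gamma^j\alpha_j\,u_{i-i_j}+(\sigma_j-13\gamma^j\alpha_j)\,v_{i-i_j}\Big),\qquad
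w'_i=\sum_j\gamma^j\beta_j\,u_{i-i_j},\qquad r=Bw .
$$

The windows $|i-i_j|\le5$ are disjoint. At the special sites,

$$
r_{i_j}=\sigma_j,\qquad tw_{i_j}+w'_{i_j}=\gamma^j\varphi_j(t).
$$

At every other site, $|r_i|\le\frac{13}{400}+\frac56\cdot\frac{413}{400}<0.9$.

Put $\lambda_0=6$ and $\delta=\gamma^{M+1}/n$. Let $A$ be the Laplacian of the path on $1,\dots,n$, so that $x^TAx=\sum_i(x_{i+1}-x_i)^2$. Both $r$ and $Bw'$ are supported in this path and have sum zero. We can therefore solve

$$
6A\bar x=-r-\delta Bw',\qquad \bar x_1=0 .
$$

The observations are $a=\bar x-r$. They do not depend on $t$. Since $L=O(M+\log H)$, the construction takes polynomial time.

**Step 4: the minimizer.** At $\lambda=6/(1-\delta t)$, the stationarity condition of (3) is

$$
(1-\delta t)\rho_1'(x-a)+6Ax=0,
$$

where $\rho_1'$ acts on each coordinate. Write $x=\bar x+\delta\xi$. If $\delta\|\xi\|_\infty<0.1$, then $\rho_1'(x-a)=r+\delta\Phi(\xi)$, where

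$$
\Phi(\xi)_i=\begin{cases}\xi_i-\chi_{\sigma_j}(\xi_i)&\text{if }i=i_j,\\ \xi_i&\text{if $i$ is not special.}\end{cases}
$$

In that region, stationarity is equivalent to

$$
T(\xi):=(1-\delta t)\Phi(\xi)+6A\xi=B(tw+w'). \tag{11}
$$

For $d=\xi-\xi'$ we have

$$
\langle T(\xi)-T(\xi'),d\rangle\ \ge\ \frac12\sum_{i\text{ not special}}d_i^2+6\sum_i(d_{i+1}-d_i)^2\ \ge\ \frac16\|d\|_2^2 .
$$

The last step uses $d_i^2\le2d_{i+1}^2+2(d_{i+1}-d_i)^2$ at the special sites. So the continuous map $T$ is strongly monotone. It is a bijection of $\mathbb R^n$, and its inverse is 6-Lipschitz. Let $\xi$ be the solution of (11).

We compare $\xi$ with the sequence

$$
\hat\xi_i=tw_i+w'_i+\sum_k\chi_{\sigma_k}(\zeta_k)\,\Gamma_{i-i_k}.
$$

By (9), $\hat\xi_{i_j}=\zeta_j$. By (10), $\|\hat\xi\|_\infty\le1$. Applying $B$ shows that, on all of $\mathbb Z$,

$$
\Phi(\hat\xi)_i+6(2\hat\xi_i-\hat\xi_{i-1}-\hat\xi_{i+1})=\big(B(tw+w')\big)_i .
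$$

The restriction of $\hat\xi$ to $1,\dots,n$ thus violates (11) in only two ways. The factor $1-\delta t$ causes an error of Euclidean norm at most $\delta\sqrt n\le\gamma^{M+1}$. The two ends cause errors $6|\hat\xi_1-\hat\xi_0|$ and $6|\hat\xi_n-\hat\xi_{n+1}|$. The four sites involved are at distance at least $(M+1)L$ from every special site, so $|\hat\xi_i|\le\gamma^{M+1}/500$ there. The total error is at most $2\gamma^{M+1}$, and hence

$$
\|\xi-\hat\xi\|_2\le12\gamma^{M+1}\le\gamma^M/16 .
$$

In particular $\delta\|\xi\|_\infty<0.1$, so $x=\bar x+\delta\xi$ minimizes (3). It is an isolated minimizer by (11), and therefore the only one by convexity. By (10),

$$
x_{i_M}=a_{i_M}+1+\delta\gamma^M(z_M+e),\qquad |e|\le1/8 .
$$

This proves (5) for the index $i_M$ and the breakpoint $b=a_{i_M}+1$.

Finally, $6(\bar x_{i+1}-\bar x_i)$ is a partial sum of $r+\delta Bw'$. Each window contains 11 entries of $r$, of absolute value at most 1 and with sum zero. So the partial sums of $r$ are at most 5 in absolute value, and $|x_{i+1}-x_i|\le5/6+5\delta<1$. Replacing $z^2/2$ by $\rho_1(z)$ leaves the objective unchanged near $x$, and $x$ remains the only minimizer. □

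We apply the lemma to $Q_m$ and use (6) as before.

**Theorem 6** *For all sufficiently large $n$, there are rational observations $a_1,\dots,a_n$, of encoding length polynomial in $n$, for which the unweighted Huber-Tikhonov problem has path complexity $n^{\Omega(\log n)}$. The same holds for the unweighted Huber-Huber problem with both thresholds equal to 1.*

In statistical terms, a single observation switches between inlier and outlier $n^{\Omega(\log n)}$ times as $\lambda$ increases.

## 7 Lower bound for searching the parameter

A long path need not prevent a fast search for a good value of $\lambda$. We show that, under ETH, it does so here. Consider the following problem.

> **(Parameter-Search)** Given an instance of (1), an index $j$, a number $b$ and an interval $[\lambda_1,\lambda_2]\subset(0,\infty)$, decide whether some $\lambda$ in the interval has a minimizer with $x_j\le b$.

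The reduction must control every real input $t$, including those at which digit extraction fails.

**Lemma 7** *Given a 3-CNF formula with distinct clauses on $m^2$ variables, one can construct in time $2^{O(m)}$ a program with the following behavior. If the formula is satisfiable, there is an input on which every output is $-1/2$. Otherwise every output, on every $t\in[0,1]$, is at least $1/2$.*

*Proof* For $t\in D_m$, regard the binary expansions of the digits $\lfloor Wt_{k-1}\rfloor$, $1\le k\le m$, as a truth assignment. Every assignment occurs at a grid point.

The indicator that a given literal is false has the form $\sum_{d=0}^{W-1}c_d[t_{k-1}>d/W]$, with $c_d\in\{0,\pm1\}$. For a clause, let $F$ be one third of its number of false literals. Three lookups with range 3 give a program that adds $F$ on $D_m$ with range 2, and likewise for $-F$. A further lookup, with threshold $5/6$ and range equal to the number of clauses, adds the indicator that the clause is violated. Concatenating over the clauses gives a program $V$. On $D_m$, its output is the number of violated clauses.

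For $1\le k\le m$, define a *guard* $E_k$ by Lemma 1 with $F=t_{k-1}$, $D=D_{k-1}$ and $R=1$. For each $d=0,\dots,W$, it has coefficient $+1$ at threshold $d/W-2\epsilon$ and coefficient $-1$ at threshold $d/W+2\epsilon$. On $D_{k-1}$, the guard adds an amount $\sum_d(e_d-e'_d)$ with three properties.

1. Every term is nonnegative. Indeed, $e'_d>0$ implies $t_{k-1}>d/W+\epsilon$, and hence $e_d=1$.
2. If $t\notin D_k$, some term equals 1.
3. At a grid point, every term is 0.

The program runs $V$, then $S_mE_m,\dots,S_1E_1$ in this order, and finally subtracts $1/2$. Here $S_k=1+\|P\|$, where $P$ is the part of the program that precedes $S_kE_k$. Thus $S_kE_k$ always starts with $|z|\le S_k-1$, which is within its range. All coefficients have $m^{O(1)}$ bits.

At a satisfying grid point, the output is $-1/2$. Now suppose that the formula is unsatisfiable. If $t\in D_m$, then $V$ leaves a value of at least 1, and no guard decreases it. Otherwise $t\in D_{k-1}\setminus D_k$ for some $k$. Then $S_kE_k$ leaves a value of at least 1. The later guards have smaller indices, so $t$ lies in their domains and they do not decrease the register. □

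Simulate this program by Lemma 3 or Lemma 5, and use the interval $[\lambda_0,\lambda_0/(1-\delta)]$. By (5), Parameter-Search has answer yes exactly when the formula is satisfiable. The instance has encoding length $s=2^{O(m)}$. A running time of $s^{o(\log s)}$ would therefore be $2^{o(m^2)}$.

**Theorem 8** *Assuming ETH, no deterministic algorithm solves Parameter-Search in time $s^{o(\log s)}$, where $s$ is the input length. This holds separately for each of the four models in Theorems 4 and 6.*

## 8 Upper bounds by KKT propagation

### 8.1 Differentiable fidelity and strictly convex regularization

Assume first that the $f_i$ are differentiable and the $h_i$ are strictly convex. This is the *dsc* class of [13]. The functions $f_i'$ and $g_i=(\partial h_i)^{-1}$ are then continuous, nondecreasing and piecewise linear on $\mathbb R$. As in [13], the inclusions in (4) become a recursion:

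$$
y_i=y_{i-1}+f_i'(x_i)/\lambda,\qquad x_{i+1}=x_i+g_i(y_i). \tag{12}
$$

A *trajectory* on $I=\{l,\dots,r\}$ is a sequence $(x_i,y_i)_{i\in I}$ generated by (12) from arbitrary values $x_l,y_{l-1}$. Its *itinerary* is a string of bits. For each $i\in I$, it contains $[x_i>b]$ for every breakpoint $b$ of $f_i'$. If $i<n$, it also contains $[y_i>b]$ for every breakpoint $b$ of $g_i$.

**Lemma 9** *For fixed $I$ and $\lambda$, at most $N^4$ itineraries occur.*

*Proof* Let $(\Delta x_i,\Delta y_i)$ be the difference of two trajectories. If $\Delta x_i\ge0>\Delta x_{i+1}$, then $\Delta y_i<0$ by (12). By monotonicity of the $f_k'$ and $g_k$, all later differences are negative. Similarly, if $\Delta y_{i-1}\ge0>\Delta y_i$, then $\Delta x_i<0$, and all later differences are negative. Hence neither sequence of differences contains the signs $+,-,+$ in this order.

Take three of the bits that concern $x$, ordered by site. They cannot equal $(1,0,1)$ on one trajectory and $(0,1,0)$ on another. There are fewer than $N$ bits, so Sauer's lemma allows at most $N^2$ possibilities for those that concern $x$. The same holds for $y$. □

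The *lifetime* of an itinerary is the set of $\lambda$ at which it occurs.

**Lemma 10** *Every lifetime is a union of $n^{O(1)}$ intervals and can be computed in polynomial time. This remains true if the trajectory must also satisfy $y_0=y_n=0$, and optionally $x_j\le b$.*

*Proof* An itinerary confines each $x_i$ and $y_i$ to an interval on which $f_i'$ or $g_i$ is affine. Substitute these affine functions into (12). Every variable becomes an affine function of $x_l,y_{l-1}$, whose coefficients are polynomials of degree at most $n$ in $1/\lambda$.

The itinerary thus occurs exactly when a system of $O(n)$ strict or weak linear inequalities in two unknowns is solvable. Two steps of Fourier–Motzkin elimination show that solvability depends only on the signs of $n^{O(1)}$ univariate polynomials of degree $O(n)$. Their real roots can be isolated, and their signs determined, in polynomial time. □

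The two lemmas lead to the algorithm in Box 1.

> **Box 1: listing the itineraries on $I$ that occur for some $\lambda>0$.**
>
> **Step 0.** If $|I|=1$, test the at most $N^2$ candidates by Lemma 10 and return those that occur.
>
> **Step 1.** Split $I$ into halves $I_1,I_2$, and list their itineraries and lifetimes recursively.
>
> **Step 2.** Cut $(0,\infty)$ into cells, which are points or open intervals, at the endpoints of all these lifetimes.
>
> **Step 3.** For each cell, concatenate every itinerary on $I_1$ that occurs there with every itinerary on $I_2$ that occurs there.
>
> **Step 4.** Compute the lifetime of each concatenation, and return those whose lifetime is nonempty.

A trajectory on $I$ restricts to trajectories on both halves, so no itinerary is missed.

Let $\Pi(I)$ be the number of itineraries returned. Step 2 creates $n^{O(1)}(\Pi(I_1)+\Pi(I_2))$ cells. Within a cell, the set of itineraries occurring on each half is constant. By Lemma 9, the cell therefore contributes at most $N^8$ candidates. Hence

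$$
\Pi(I)\le N^{O(1)}\big(\Pi(I_1)+\Pi(I_2)\big),
$$

and $\Pi(\{1,\dots,n\})=N^{O(\log n)}$.

Finally, impose $y_0=y_n=0$ on each itinerary of the whole signal. The resulting lifetimes cover $(0,\infty)$, because a minimizer always exists. On each of them, the itinerary determines a valid pattern. Cutting at their endpoints gives the solution path. Imposing $x_j\le b$ as well decides Parameter-Search.

**Theorem 11** *Under the assumptions of Sect. 2, suppose that the $f_i$ are differentiable and the $h_i$ are strictly convex. Then the path complexity is $N^{O(\log n)}$. For input length $s$, the solution path can be computed and Parameter-Search decided in time $N^{O(\log n)}s^{O(1)}$.*

For Huber-Tikhonov, this matches both Theorem 6 and Theorem 8.

### 8.2 General convex piecewise quadratic functions

Let $0<\tau\le1$. To *smooth* a function $f$ is to replace it by $\min_{u'}\{f(u')+(u-u')^2/(2\tau)\}$. This makes it differentiable and transforms its subdifferential graph by $(u,v)\mapsto(u+\tau v,v)$. To *stiffen* a function is to add $\tau u^2/2$. This makes it strictly convex and transforms the graph by $(u,v)\mapsto(u,v+\tau u)$. Both maps carry segments bijectively to segments.

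**Lemma 12** *Suppose that some of the $f_i$ are smoothed, and that some of the $f_i$ and $h_i$ are then stiffened. If the modified instance has path complexity at most $K$ for every $\tau$, the original has path complexity at most $2K$.*

*Proof* Choose a sequence $\tau\to0$ along which the ordered list of patterns is constant and the interval endpoints converge in $[0,\infty]$. Fix $\lambda$ strictly between two consecutive limiting endpoints. For small $\tau$, the corresponding pattern is valid at $\lambda$, with a solution $(x^\tau,y^\tau)$ of (4).

The modified objectives have a common coercive lower bound, obtained by smoothing every $f_i$ with $\tau=1$. At $x=0$ they do not exceed the original objective. So $x^\tau$ is bounded, and then $y^\tau$ is bounded by the last inclusion in (4). Segments are closed, so any limit point shows that the pattern is valid for the original instance.

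Each limiting endpoint in $(0,\infty)$ needs at most one additional interval. □

Smoothing all $f_i$ and stiffening all $h_i$ produces an instance covered by Theorem 11.

**Theorem 13** *Every instance that satisfies the assumptions of Sect. 2 has path complexity $N^{O(\log n)}$.*

### 8.3 The polynomial cases

**Proposition 14** *Under the assumptions of Sect. 2, the path complexity is $N^{O(1)}$ in each of the following cases:*

*(i) every $h_i$ is a positive multiple of $|z|$;*

*(ii) every $f_i$ is a strictly convex quadratic, and every $h_i$ is a positive multiple of a Huber function or of $z^2$.*

*Proof* In case (i), Lemma 12 lets us assume that the $f_i$ are differentiable and strictly convex.

Call edge $i$ *saturated* if $(x_{i+1}-x_i,y_i)$ lies on a horizontal ray of the graph of $\partial h_i$. Then $y_i$ is one of two constants. The saturated edges divide a solution into blocks. A block is specified by its ends $l,r$ and the values $y_{l-1},y_r$, so there are $O(n^2)$ possible blocks.

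For each possible block, place every inner edge on the line through its nonhorizontal segment. The equations (4) within the block then have a unique solution.

In case (ii), this solution is rational in $\lambda$, of degree at most $n$. In case (i), the variables of the block share a value $x$ determined by

$$
\sum_{i=l}^rf_i'(x)=\lambda(y_r-y_{l-1}).
$$

This value is monotone in $\lambda$, so it passes at most $N$ breakpoints. Between these passages, $x$ and all the $\lambda y_i$ are affine in $\lambda$.

A sequence of blocks with matching boundary values solves (4) exactly when every inner edge lies on its nonhorizontal segment and every connecting edge lies on its prescribed ray. Each of these conditions involves one block or two adjacent blocks. Altogether they are sign conditions on $O(n^3)$ functions of $\lambda$.

Cut $(0,\infty)$ at all the breakpoint passages and wherever one of these signs changes. This gives $N^{O(1)}$ cells. A sequence of blocks that solves (4) at one point of a cell does so throughout the cell, with the same pattern. □

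## 9 Conclusion and future directions

For the piecewise quadratic problems considered here, with a bounded number of pieces per function, the worst-case solution path has $n^{\Theta(\log n)}$ pieces. The monotone propagation of [13] rules out exponentially long paths, and in the dsc class it yields a quasi-polynomial parametric algorithm. No method can list the path in polynomial time, even for unweighted Huber-Tikhonov. Under ETH, no method can solve Parameter-Search for that model in polynomial time either. These lower bounds concern a varying $\lambda$ and do not restrict algorithms for a single value.

Several questions remain. The constants in our upper and lower exponents differ. Our examples use data with polynomially many bits and concentrate their oscillations in an exponentially short range of $\lambda$, so the behavior for $O(\log n)$-bit data or randomly perturbed data is open. Outside the dsc class, we have bounded the length of the path but have not given an algorithm that computes it.

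## References

1. Bennett, C.H.: Logical reversibility of computation. IBM J. Res. Dev. **17**(6), 525–532 (1973)
2. Ben-Or, M., Cleve, R.: Computing algebraic formulas using a constant number of registers. SIAM J. Comput. **21**(1), 54–58 (1992)
3. Bento, J., Furmaniak, R., Ray, S.: On the complexity of the weighted fused lasso. arXiv:1801.04987 (2018)
4. Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan (1983)
5. Friedman, J., Hastie, T., Höfling, H., Tibshirani, R.: Pathwise coordinate optimization. Ann. Appl. Stat. **1**(2), 302–332 (2007)
6. Gajjar, K., Radhakrishnan, J.: Parametric shortest paths in planar graphs. In: Proceedings of FOCS (2019)
7. Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. **3**(1), 168–195 (2012)
8. Gusfield, D.: Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley (1980)
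9. Hoefling, H.: A path algorithm for the fused lasso signal approximator. J. Comput. Graph. Stat. **19**(4), 984–1006 (2010)
10. Huber, P.J.: Robust estimation of a location parameter. Ann. Math. Stat. **35**(1), 73–101 (1964)
11. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**(2), 367–375 (2001)
12. Kolmogorov, V., Pock, T., Rolinek, M.: Total variation on a tree. SIAM J. Imaging Sci. **9**(2), 605–636 (2016)
13. Lu, C., Hochbaum, D.S.: A unified approach for a 1D generalized total variation problem. Math. Program. (published online 2021)
14. Mairal, J., Yu, B.: Complexity analysis of the lasso regularization path. In: Proceedings of ICML (2012)
15. Sauer, N.: On the density of families of sets. J. Comb. Theory Ser. A **13**(1), 145–147 (1972)
16. Weinmann, A., Demaret, L., Storath, M.: Total variation regularization for manifold-valued data. SIAM J. Imaging Sci. **7**(4), 2226–2257 (2014)
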